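# A Short Proof of the Rate-Distortion Formula for Asynchronously Sampled Cyclostationary Gaussian Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider compression, at mean squared error $D>0$, of a zero-mean cyclostationary Gaussian process with a uniformly continuous autocorrelation function, sampled at an interval incommensurate with its period. Tan, Dabora and Poor expressed the rate-distortion function (RDF) of this source as an average, over the sampling phase, of a limiting log-determinant ratio. Their proof relies on the general coding theorem of information-spectrum theory. We give a short proof that invokes no coding theorem. The converse is an entropy inequality. Achievability follows from the symmetry of independent codewords and Chebyshev's inequality. The phase is handled by closing a codebook under cyclic shifts. This last step also shows that the averaged quantity does not depend on the phase, as those authors conjectured. Their finite-memory assumption is not needed.

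## I. Introduction

Communications signals are often modeled as continuous-time wide-sense cyclostationary (WSCS) Gaussian processes, and they are sampled before being stored or relayed. If the sampling interval is a rational multiple of the period, the samples again have periodic statistics. If the ratio is irrational, the sampling is called *asynchronous* and the statistics are only almost periodic. Coding theorems for stationary vector sources then do not apply directly.

The RDF for periodic statistics was found by Kipnis, Goldsmith and Eldar [2]. Asynchronous sampling was treated by Abakasanga, Shlezinger and Dabora [3] for independent samples, and by Tan, Dabora and Poor [1] for samples with memory. The proof in [1] diagonalizes a $2l$-dimensional quadratic form to find the variance of the information density at blocklength $l$. It then verifies uniform integrability, applies Han's general coding theorem [4, Thm. 5.5.1], and averages over the phase by equidistribution. A sequel [5] allows delay between blocks and uses the same coding theorem. A journal treatment [6], of which we have seen only the abstract, also uses the information-spectrum framework. Tasci and Kostina [7] obtain finer, second-order results for Gaussian sources with memory, under an excess-distortion criterion and regularity assumptions, using tilted information and Berry–Esseen bounds.

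**Main Contributions:** We prove [1, Thm. 1] from three short lemmas. Besides standard probability inequalities, the proof uses only basic properties of entropy [8, Chs. 2 and 8] and the density of the orbit of an irrational rotation. Under the assumptions of Sec. III, the same argument proves the phase-independence conjecture of [1, Remark 1] and shows that the encoder and decoder need not know the phase.

The individual devices have precedents. Our converse is the textbook Gaussian argument [8, Ch. 10]. Ranking a test-channel output among random codewords is the viewpoint of Elkayam and Feder [9], and a one-shot change of measure appears there and in Matsuta and Uyematsu [10]. A reserve codeword for unbounded distortion is classical [11, Ch. 9]. Concentrating the information density by Chebyshev's inequality is taken from [1]. Transferring a code between coupled sources is the mismatch argument of Gray, Neuhoff and Shields [12], and shifted block codes are familiar from ergodic source coding [11, Sec. 9.8]. The contribution here is their combination into a short proof, in particular through Lemma 1.

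**Organization:** Sec. II fixes notation and definitions. Sec. III states the model and the lemma on phases. Sec. IV states and discusses the theorem, and Sec. V concludes. The proofs are in Appendices A and B.

## II. Preliminary Background

### A. Notations

Logarithms are natural, so rates are in nats. The Euclidean norm is $\|\cdot\|$, and $\operatorname{dist}(\mathbf x,\mathcal B)\triangleq\min_{\mathbf b\in\mathcal B}\|\mathbf x-\mathbf b\|$. For symmetric matrices, $\preceq$ and $\prec$ denote the semidefinite and definite orders. Entropy, differential entropy and mutual information are denoted by $H$, $h$ and $I$.

### B. Wide-Sense Cyclostationary Processes

**Definition 1.** A zero-mean real process $X_c(t)$ is *WSCS with period $T_c$* if its autocorrelation function $c(t,\lambda)\triangleq\mathbb E\{X_c(t)X_c(t+\lambda)\}$ is $T_c$-periodic in $t$.

If the process is also Gaussian, a time shift by $T_c$ leaves its law unchanged.

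### C. The Rate-Distortion Function

Nearest-neighbor encoding is optimal for any given decoder, so we identify a code with its set of reconstruction words.

**Definition 2.** A *codebook* of blocklength $l$ is a finite nonempty set $\mathcal B\subset\mathbb R^l$. Its *rate* is $\frac1l\log|\mathcal B|$, and its *distortion* on a random vector $\mathbf X$ is $\frac1l\mathbb E\{\operatorname{dist}(\mathbf X,\mathcal B)^2\}$.

**Definition 3.** A pair $(R,D)$ is *achievable* if there are codes, one for each blocklength $l$, whose rates and distortions have limits superior at most $R$ and $D$ as $l\to\infty$. The *RDF* at $D$ is the infimum of such $R$.

## III. Problem Formulation and Model

Let $X_c(t)$ be a zero-mean WSCS Gaussian process with period $T_c$. As in [1, Sec. III], we assume that $c(t,\lambda)$ is uniformly continuous and that $c(t,0)\le\beta<\infty$. The sampling interval is $T_s=T_c/(p+\epsilon)$, where $p$ is a positive integer and $\epsilon\in(0,1)$ is irrational. In [1] it is further assumed that $c(t,\lambda)=0$ for $|\lambda|>\lambda_c$, with $T_s\le\lambda_c$. We allow this but do not require it.

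A *message* of length $l$ at phase $\phi\in\mathbb R$ is the vector
$$\mathbf X_l^\phi\triangleq\big(X_c(\phi+iT_s)\big)_{i=0}^{l-1}.$$
Its law depends only on $\phi$ modulo $T_c$. We write $\mathsf K_l^\phi$ for its covariance matrix and $d(\phi,\mathcal B)$ for the distortion of $\mathcal B$ on it.

The scenario of [1] is a *stream* of messages with no gaps, which we formalize as follows. Given the initial phase $\phi_s$, message $k\ge0$ has phase $\phi_k=\phi_s+klT_s$. Both ends know $\phi_k$, so each message may have its own codebook $\mathcal B_{l,k}$. The rate and distortion at blocklength $l$ are
$$\limsup_{n\to\infty}\frac1n\sum_{k=0}^{n-1}\frac1l\log|\mathcal B_{l,k}|
\qquad\text{and}\qquad
\limsup_{n\to\infty}\frac1n\sum_{k=0}^{n-1}d(\phi_k,\mathcal B_{l,k}).$$
The resulting RDF is denoted by $R_\epsilon(D)$. Corollary 1 shows that constraining each message separately gives the same value.

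For an $l\times l$ covariance matrix $\mathsf K$ and $D>0$, define
$$r(\mathsf K,D)\triangleq\min_{0\prec\mathsf C\preceq\mathsf K,\ \operatorname{tr}\mathsf C\le lD}\ \frac1{2l}\log\frac{\det\mathsf K}{\det\mathsf C}.\tag{1}$$
In [1], $\mathsf K$ is taken to be nonsingular. If it is singular, we read the matrices, determinants, densities and differential entropies on the range of $\mathsf K$, and keep the normalization by $l$. We write $m\le l$ for the rank of $\mathsf K$. The minimum exists because $\det\mathsf C$ attains its maximum on the compact set $\{0\preceq\mathsf C\preceq\mathsf K,\ \operatorname{tr}\mathsf C\le lD\}$, and small multiples of $\mathsf K$ show that this maximum is positive.

Finally, let $\mathcal B^\circ$ consist of all cyclic shifts of the words of $\mathcal B$, so that $|\mathcal B^\circ|\le l|\mathcal B|$. The next lemma says that this small enlargement makes a codebook work at every phase.

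**Lemma 1.** *There is a sequence $\eta_l\to0$ such that, for every codebook $\mathcal B\subset\mathbb R^l$ and all phases $\phi,\psi$,*
$$\sqrt{d(\psi,\mathcal B^\circ)}\le\sqrt{d(\phi,\mathcal B)}+\eta_l .$$

*Proof:* See Appendix A.

## IV. Main Theorem and Discussion

**Theorem 1.** *In the model of Sec. III, for every $D>0$ and every initial phase,*
$$R_\epsilon(D)=\frac1{T_c}\int_0^{T_c}R_\epsilon^\phi(D)\,\mathrm d\phi,
\qquad\text{where}\quad
R_\epsilon^\phi(D)\triangleq\limsup_{l\to\infty}r(\mathsf K_l^\phi,D).\tag{2}$$
*Moreover:*

1. *$R_\epsilon^\phi(D)$ is the RDF for a single message at phase $\phi$.*
2. *It is achieved with a Gaussian error $\mathbf S\sim\mathcal N(\mathbf 0,\mathsf C)$, where $\mathsf C$ is a minimizer in (1). That is, $\mathbf X_l^\phi=\hat{\mathbf X}+\mathbf S$, with $\hat{\mathbf X}$ independent of $\mathbf S$, is an optimal test channel.*
3. *$R_\epsilon^\phi(D)$ does not depend on $\phi$.*

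*Proof:* See Appendix B.

Formula (2) and items 1 and 2 are the result proved in [1]. Item 3 is the conjecture in [1, Remark 1].

**Corollary 1.** *The RDF of the stream is unchanged if the rate must be fixed, if the distortion constraint applies to every message, or if one codebook must serve all messages and all initial phases. In each case it equals $\max_\phi R_\epsilon^\phi(D)=R_\epsilon^0(D)$.*

This contains [1, Cor. 1] and is also proved in Appendix B.

### A. Discussion

**Remark 1 (Where the proof is shorter).** The random part of the information density is half the difference of two dependent quadratic forms. Each form on its own is chi-square, so a union bound replaces the joint diagonalization in [1]. The general coding theorem is replaced by the fact that one of $M$ exchangeable words is strictly the nearest with probability at most $1/M$. Uniform integrability is replaced by the Cauchy–Schwarz inequality.

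**Remark 2 (The average over phases).** Equidistribution of the phases $\phi_k$ concerns a fixed blocklength, whereas $R_\epsilon^\phi(D)$ is a limit in the blocklength. Passing from one to the other calls for an interchange of limits, which [1] does not spell out. Lemma 1 is uniform in the phase, so we need neither this interchange nor equidistribution.

**Remark 3 (Synchronous sampling).** Continuity and irrationality enter only through Lemma 1. Lemmas B.1 and B.2 alone give the single-message formula for any zero-mean Gaussian sequence with bounded variances, including synchronously sampled ones. We do not claim phase independence in that case.

## V. Conclusion

The RDF formula of [1] follows from two elementary facts about one Gaussian vector and one fact about cyclic shifts. For the asynchronously sampled sources of Sec. III, the argument also shows that the sampling phase has no effect on the RDF and that a single codebook per blocklength suffices.

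## Appendix A: Proof of Lemma 1

Let
$$\omega(a)\triangleq\sup_{t\in\mathbb R,\ |u|\le a}\mathbb E\{(X_c(t+u)-X_c(t))^2\}.$$
The expectation equals $c(t+u,0)+c(t,0)-2c(t,u)$, so uniform continuity gives $\omega(a)\to0$ as $a\to0$.

Let $a_l$ be the largest distance from a point of the circle $\mathbb R/T_c\mathbb Z$ to the set $\{jT_s:0\le j<\sqrt l\}$. Since $T_s/T_c$ is irrational, the nonnegative multiples of $T_s$ are dense in this compact circle, and so $a_l\to0$. Put $\eta_l^2\triangleq\omega(a_l)+4\beta/\sqrt l$.

Adding a multiple of $T_c$ to $\psi$ does not change $d(\psi,\mathcal B^\circ)$. We may therefore assume that
$$\psi=\phi+jT_s+u,\qquad 0\le j<\sqrt l,\quad |u|\le a_l .$$
Let $\Pi$ be the cyclic shift $(\Pi\mathbf x)_i=x_{(i+j)\bmod l}$. For $i<l-j$, the $i$-th coordinates of $\mathbf X_l^\psi$ and $\Pi\mathbf X_l^\phi$ are values of $X_c$ at times $|u|$ apart. In each of the other $j$ coordinates, the mean squared difference is at most $4\beta$. Hence
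$$\tfrac1l\,\mathbb E\{\|\mathbf X_l^\psi-\Pi\mathbf X_l^\phi\|^2\}\le\eta_l^2 .$$
Since $\Pi$ is an isometry and $\Pi\mathcal B\subset\mathcal B^\circ$,
$$\operatorname{dist}(\mathbf X_l^\psi,\mathcal B^\circ)\le\operatorname{dist}(\mathbf X_l^\phi,\mathcal B)+\|\mathbf X_l^\psi-\Pi\mathbf X_l^\phi\| .$$
Minkowski's inequality completes the proof. ∎

## Appendix B: Proof of Theorem 1

In the next two lemmas, $\mathbf X\sim\mathcal N(\mathbf 0,\mathsf K)$ is a vector in $\mathbb R^l$ whose coordinates have variance at most $\beta$, and $r\triangleq r(\mathsf K,D)$.

**Lemma B.1 (Converse for one vector).** *If $D'\ge D$ and a random vector $\mathbf Y$ satisfies $\mathbb E\{\|\mathbf X-\mathbf Y\|^2\}\le lD'$, then*
$$r\le\frac1l I(\mathbf X;\mathbf Y)+\frac12\log\frac{D'}{D}.$$

*Proof:* We may assume $I(\mathbf X;\mathbf Y)<\infty$. Let $\mathsf C$ be the covariance matrix of $\mathbf Z\triangleq\mathbf X-\mathbb E\{\mathbf X|\mathbf Y\}$. By the orthogonality principle, $\mathsf C\preceq\mathsf K$ and $\operatorname{tr}\mathsf C\le lD'$. Conditioning reduces entropy, and the Gaussian law maximizes entropy for a given covariance. Therefore
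$$I(\mathbf X;\mathbf Y)=h(\mathbf X)-h(\mathbf Z|\mathbf Y)\ge h(\mathbf X)-h(\mathbf Z)\ge\frac12\log\frac{\det\mathsf K}{\det\mathsf C}.$$
In particular $\mathsf C\succ0$. The matrix $(D/D')\mathsf C$ is thus feasible in (1), and this scaling raises the objective by $\frac m{2l}\log\frac{D'}D\le\frac12\log\frac{D'}D$. ∎

**Lemma B.2 (Achievability for one vector).** *There is a codebook of rate at most $r+3l^{-1/3}$ whose distortion on $\mathbf X$ is at most $D+4\beta l^{-1/6}$.*

*Proof:* Let $\mathsf C$ attain the minimum in (1), and set $\gamma\triangleq l^{2/3}$ and $M\triangleq\lceil e^{lr+2\gamma}\rceil$. Take independent vectors
$$\mathbf S\sim\mathcal N(\mathbf 0,\mathsf C),\qquad \mathbf Y_1,\dots,\mathbf Y_M\sim\mathcal N(\mathbf 0,\mathsf K-\mathsf C),$$
and realize the source as $\mathbf X=\mathbf Y_1+\mathbf S$. The random codebook $\mathcal B\triangleq\{\mathbf 0,\mathbf Y_2,\dots,\mathbf Y_M\}$ is independent of $\mathbf X$, and its rate is at most $\frac1l\log M\le r+3l^{-1/3}$.

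Let $F$ be the event that $\mathbf Y_1$ is strictly closer to $\mathbf X$ than each of $\mathbf Y_2,\dots,\mathbf Y_M$. Outside $F$, some codeword is within $\|\mathbf S\|$ of $\mathbf X$. On $F$ we can use the zero word. Thus
$$\operatorname{dist}(\mathbf X,\mathcal B)^2\le\|\mathbf S\|^2+\|\mathbf X\|^2\,\mathbf 1_F.\tag{B.1}$$

Let $P$ be the joint law of $(\mathbf X,\mathbf Y_1,\dots,\mathbf Y_M)$, and let $Q$ be the product of its marginals. Under $Q$ the words $\mathbf Y_j$ are exchangeable given $\mathbf X$, and at most one of them is strictly the closest. Hence $Q(F)\le1/M$.

Given the words, $\mathbf X$ has density $p_{\mathbf S}(\mathbf x-\mathbf Y_1)$ under $P$ and $p_{\mathbf X}(\mathbf x)$ under $Q$. Therefore
$$\Lambda\triangleq\log\frac{\mathrm dP}{\mathrm dQ}
=\log\frac{p_{\mathbf S}(\mathbf S)}{p_{\mathbf X}(\mathbf X)}
=lr+\tfrac12\big(\mathbf X^T\mathsf K^{-1}\mathbf X-\mathbf S^T\mathsf C^{-1}\mathbf S\big).$$
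Under $P$, each of the two quadratic forms is chi-square with mean $m$ and variance $2m\le2l$. If $\Lambda>lr+\gamma$, at least one of them differs from $m$ by more than $\gamma$. By Chebyshev's inequality,
$$P(F)\le P(\Lambda>lr+\gamma)+e^{lr+\gamma}Q(F)\le\frac{4l}{\gamma^2}+e^{-\gamma}\le5l^{-1/3}.$$

Finally, $\mathbb E\{\|\mathbf X\|^4\}\le l\sum_i\mathbb E\{X_i^4\}\le3\beta^2l^2$. Taking expectations in (B.1) and applying the Cauchy–Schwarz inequality gives
$$\tfrac1l\,\mathbb E\{\operatorname{dist}(\mathbf X,\mathcal B)^2\}\le D+\beta\sqrt{3P(F)}\le D+4\beta l^{-1/6}.$$
Since $\mathcal B$ is independent of $\mathbf X$, some realization of $\mathcal B$ meets this bound. ∎

The pair $(\mathbf X,\mathbf Y_1)$ above has distortion at most $D$, and $I(\mathbf X;\mathbf Y_1)=h(\mathbf X)-h(\mathbf S)=lr$. By Lemma B.1 with $D'=D$, no test channel meeting the distortion constraint has smaller mutual information. This proves item 2.

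We now combine the lemmas. Fix an arbitrary reference phase $\phi$, and write $r_l\triangleq r(\mathsf K_l^\phi,D)$.

**No code has rate below $R_\epsilon^\phi(D)$.** Consider codebooks $\mathcal B_0,\dots,\mathcal B_{n-1}\subset\mathbb R^l$, used at arbitrary phases, with average rate $\rho$ and average distortion $\Delta$. Let $U$ be uniform on $\{0,\dots,n-1\}$ and independent of $\mathbf X\triangleq\mathbf X_l^\phi$. Let $\mathbf Y$ be a word of $\mathcal B_U^\circ$ nearest to $\mathbf X$. Then
$$I(\mathbf X;\mathbf Y)\le I(\mathbf X;\mathbf Y|U)\le H(\mathbf Y|U)\le l\rho+\log l .$$
Lemma 1 and the concavity of the square root give $\frac1l\mathbb E\{\|\mathbf X-\mathbf Y\|^2\}\le(\sqrt\Delta+\eta_l)^2$. Lemma B.1 now yields
$$r_l\le\rho+\frac{\log l}{l}+\log\frac{\sqrt{\max\{D,\Delta\}}+\eta_l}{\sqrt D}.\tag{B.2}$$
For a single message, take $n=1$. For a stream, take the limit superior in $n$. In either case, taking the limit superior in $l$ shows that every achievable pair $(R,D)$ satisfies $R\ge R_\epsilon^\phi(D)$.

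**The rate $R_\epsilon^\phi(D)$ is achievable.** Let $\mathcal B_l$ be the codebook that Lemma B.2 provides for $\mathbf X_l^\phi$. By Lemma 1,
$$\frac1l\log|\mathcal B_l^\circ|\le r_l+3l^{-1/3}+\frac{\log l}l,
\qquad
\sup_\psi d(\psi,\mathcal B_l^\circ)\le\Big(\sqrt{D+4\beta l^{-1/6}}+\eta_l\Big)^2 .\tag{B.3}$$
Using $\mathcal B_l^\circ$ for every message therefore achieves $(R_\epsilon^\phi(D),D)$, both for a single message at any phase and for a stream.

Thus the single-message RDF at every phase and the stream RDF $R_\epsilon(D)$ all equal $R_\epsilon^\phi(D)$. This proves item 1. Since the reference phase $\phi$ was arbitrary, $R_\epsilon^\phi(D)$ is constant in $\phi$, which is item 3. Averaging this constant over $[0,T_c)$ gives (2).

The restrictions in Corollary 1 cannot lower the RDF, and the codebooks in (B.3) satisfy all of them. This proves the corollary. ∎
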